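# The Exact Regret of Monotone Learners for Stochastically Partitioning Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stochastically partitioning experts problem, i.i.d. points cut a $d$-dimensional cube into cells, and each cell is an expert that inherits its parent's cumulative loss. A regret bound of $O(\sqrt{2^dT\ln T})$ has been stated for the algorithm Hedge-G. We determine how far it can be improved by any *monotone* learner, one that never prefers an expert with strictly larger cumulative loss. We assume atomless marginals and allow the losses to depend on the points drawn so far.

For fixed $d$, the minimax expected regret of monotone learners is
$$(1+o(1))\sqrt{2(2^d-1)\,T\ln T},$$
and Hedge-G attains it with a decreasing learning rate. For independent coordinates, $d$ replaces $2^d-1$. Unrestricted learners achieve $O(\sqrt{dT\ln T})$, so the worst-case price of monotonicity is exponential in $d$. We also find the monotone minimax regret up to universal constants for all $d$ and $T$, and show that the best constant learning rate loses a further factor of order $\sqrt{\ln T}$.

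## 1. Introduction

In decision-theoretic online learning, a learner repeatedly chooses a distribution $p_t$ over experts, observes their losses $l_t$, and pays $\langle p_t,l_t\rangle$. Its regret $R_T$ is its total loss minus that of the best expert. For $N$ fixed experts, Hedge guarantees $\sqrt{(T/2)\ln N}$, which is asymptotically optimal (Cesa-Bianchi et al., 1997). Thus nothing is lost, to leading order, by ranking the experts according to cumulative loss.

Anonymous (2024) introduced a setting in which the experts are the cells of a randomly refined grid; see also Datta et al. (2025). Their algorithm Hedge-G gives each new cell the full weight of its parent. The bound stated for it has order $\sqrt{2^dT\ln T}$, although the logarithm of the final number of experts is only $d\ln(T+1)$.

We show that every learner that ranks experts by cumulative loss must pay the factor $2^d$. Our results hold for atomless marginals and losses that may depend on the points drawn so far, but not on future points.

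- For fixed $d$, the minimax regret of such learners is asymptotic to $\sqrt{2(2^d-1)T\ln T}$. Under any product distribution it is asymptotic to $\sqrt{2dT\ln T}$ (Corollary 6).
- For all $d$ and $T$, it has order $\sqrt{QT\ln(eT/Q)}$, where $Q=\min\{2^d,T\}$. In particular, it is linear once $d\ge\log_2T$ (Theorem 7).
- For fixed $d$, the originally proposed constant learning rate has worst-case regret of order $\sqrt{2^dT}\ln^{3/2}T$ (Theorem 8).

**Algorithm 1: Hedge-G with learning rates $(\eta_t)$**

> **for** $t=1,2,\dots$ **do**
> 1. Observe the new cells, and give each one its parent's cumulative loss $L_{t-1}$.
> 2. Play $p_t(c)\propto e^{-\eta_tL_{t-1}(c)}$.
> 3. Observe $l_t$ and set $L_t=L_{t-1}+l_t$.

### 1.1. Motivation

Hedge-G is attractive because it needs only the cumulative losses and not the ancestry of the experts. The natural attempts to improve it keep this feature. One can adapt the learning rate to the data, follow the regularized leader with a symmetric regularizer, or follow the leader under i.i.d. perturbations. All of these learners are monotone, so one lower bound covers them all.

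The underlying difficulty is that a monotone learner cannot profit when the adversary raises a worse expert and lowers a better one, even if it knows this will happen. We assemble such moves into a sorting network. With it, the adversary keeps replacing the leading experts by those most likely to multiply.

### 1.2. Related Work

Gofer et al. (2013) introduced branching experts, and Mourtada and Maillard (2017) study growing ensembles. For the present model, Datta et al. (2025) state an expected regret of $O(\sqrt{2^dT\log T})$ for Hedge-G, and of $O(\log\log T\sqrt{T\log T})$ for an adaptive variant.

Without monotonicity, known tools give $O(\sqrt{dT\ln T})$. In the spirit of Gofer et al., let each cell divide its weight equally among its children. A final cell then keeps the share $2^{-\sum_j k_j}$, where $k_j$ is the depth of its $j$th side in the binary search tree of the $j$th coordinates. These trees have expected height $O(\ln T)$ (Devroye, 1986), so the usual analysis gives $\mathbb ER_T\le\eta T/8+O(d\ln T)/\eta$. The stochastic sequential covers of Wu et al. (2022) and Wu and Szpankowski (2026) are a related tool.

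Even-Dar et al. (2008) and Gravin et al. (2017) prove lower bounds for families of algorithms with a fixed set of experts. Appendix A.2 uses the looping and straight-line adversaries of Gravin et al. Our main construction repeats the random-sign argument of Cesa-Bianchi et al. (1997), alternating growth and selection as in branching walks with selection (Brunet and Derrida, 1997). We know of no earlier lower bound for this model that is exponential in $d$.

## 2. Stochastically Partitioning Experts

The points $X_1,X_2,\dots$ are i.i.d. from a distribution $\mu$ on $[0,1]^d$ with atomless marginals. After applying the marginal distribution functions, we may assume that every marginal is uniform. The first $t$ points divide each axis into $t+1$ *gaps*. A *cell* is a product $c=c_1\times\dots\times c_d$ of gaps, and $\mathcal B_t$ is the set of cells.

In round $t$, the point $X_t$ is revealed and each cell of $\mathcal B_t$ inherits $L_{t-1}$ from its parent. The learner chooses $p_t$, and the adversary chooses $l_t\in[0,1]^{\mathcal B_t}$. Both may use private randomness and everything that has happened so far. The regret is
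$$R_T=\sum_{t=1}^T\langle p_t,l_t\rangle-\min_{c\in\mathcal B_T}L_T(c).$$

A learner is **monotone** if in every round
$$L_{t-1}(c)<L_{t-1}(c')\quad\Longrightarrow\quad p_t(c)\ge p_t(c').$$
Its memory, computation and treatment of ties are unrestricted. Learners that reset their weights need not be monotone.

Call two coordinates *equivalent* if they are almost surely equal. If the equivalence classes have sizes $m_1,m_2,\dots$, put
$$a(\mu)=\sum_b(2^{m_b}-1),\qquad\text{so that}\qquad d\le a(\mu)\le2^d-1.$$
Call $\mu$ *regular* if every pair of inequivalent coordinates has a bounded joint density. Product distributions are regular, with $a(\mu)=d$. The *diagonal distribution*, in which all coordinates are equal, is regular, with $a(\mu)=2^d-1$.

Our first lemma says that spreading weight over many gaps and placing it on long gaps draw on the same budget. We write $H$ for entropy in nats.

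**Lemma 1** *Let $q$ be any random distribution on the $t$ gaps formed by $t-1$ independent uniform points. Then, uniformly in the choice of $q$,*
$$\mathbb E\Big[t\sum_Iq(I)|I|+H(q)\Big]\le(1+o(1))\ln t.$$

**Proof** Let $\theta\in(0,1)$. The variational formula for entropy gives
$$\theta(t-1)\sum_Iq(I)|I|+H(q)\le\ln\sum_Ie^{\theta(t-1)|I|}.$$
Each gap satisfies $\mathbb P(|I|>y)\le e^{-(t-1)y}$, so $\mathbb Ee^{\theta(t-1)|I|}\le1/(1-\theta)$. By Jensen's inequality, the right side has expectation at most $\ln(t/(1-\theta))$. Multiply by $t/(\theta(t-1))\ge1$ and take $\theta=1-1/\ln t$. ■

For $c\in\mathcal B_{t-1}$, let $J_t(c)$ be the number of coordinates $j$ with $X_{t,j}\in c_j$. Then $c$ has $2^{J_t(c)}$ children. Define the distribution $q_t(c)\propto e^{-\eta_tL_{t-1}(c)}$ on $\mathcal B_{t-1}$. Following Anonymous (2024), we track the relative weight added by the cut,
$$Y_t=\sum_{c\in\mathcal B_{t-1}}q_t(c)\big(2^{J_t(c)}-1\big).$$

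**Lemma 2** *If $t\eta_t$ is positive and nondecreasing, Hedge-G satisfies*
$$R_T\le\sum_{t=1}^T\left[\frac{\eta_t}8+\frac{t\ln(1+Y_t)+H(q_t)}{t\eta_t}\right].$$

**Proof** Let
$$\Phi_t(\eta)=\frac1\eta\ln\sum_{c\in\mathcal B_t}e^{-\eta L_t(c)}=\max_q\Big\{\frac{H(q)}\eta-\langle q,L_t\rangle\Big\}.$$
The cut multiplies the total weight by $1+Y_t$, so
$$\Phi_t(\eta_t)=\Phi_{t-1}(\eta_t)+\frac{\ln(1+Y_t)}{\eta_t}+\frac1{\eta_t}\ln\sum_cp_t(c)e^{-\eta_tl_t(c)}.\tag{1}$$
By Hoeffding's lemma, the last term is at most $-\langle p_t,l_t\rangle+\eta_t/8$. Since $q_t$ attains the maximum in $\Phi_{t-1}(\eta_t)$, for $t\ge2$ we have
$$\Phi_{t-1}(\eta_t)-\Phi_{t-1}(\eta_{t-1})\le\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)H(q_t)\le\frac{H(q_t)}{t\eta_t}.$$
Sum over $t$, using $\Phi_0=0$ and $\Phi_T\ge-\min_cL_T(c)$. ■

**Theorem 3** *Fix $d$ and run Hedge-G with $\eta_t=\sqrt{8a\ln(t+1)/t}$. Against every adversary,*
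$$\mathbb ER_T\le(1+o(1))\sqrt{2aT\ln T}$$
*in each of the following cases:*

1. *$a=2^d-1$ and $\mu$ is arbitrary. The $o(1)$ term is then uniform in $\mu$.*
2. *$\mu$ is a fixed regular distribution and $a=a(\mu)$.*

**Proof** Let $q_{t,j}$ be the marginal of $q_t$ on the gaps of axis $j$. In the first case, put $w_j=(2^d-1)/d$. Convexity gives
$$2^{J_t(c)}-1\le\sum_jw_j\mathbf 1\{X_{t,j}\in c_j\}.\tag{2}$$
We have $w_j\ge1$, $\sum_jw_j=a$ and $H(q_t)\le\sum_jH(q_{t,j})$. Since $X_t$ is independent of the past, Lemma 1 yields
$$\mathbb E[tY_t+H(q_t)]\le\sum_jw_j\,\mathbb E\Big[t\sum_Iq_{t,j}(I)|I|+H(q_{t,j})\Big]\le(1+o(1))\,a\ln t.\tag{3}$$

In the second case, put $w_j=(2^m-1)/m$, where $m$ is the size of the class of $j$. Then (2) holds unless $X_t$ cuts $c$ in two inequivalent coordinates. Given the past, this has probability $O(\Delta^2)$, where $\Delta$ is the longest gap on any axis. A union bound gives $\mathbb E\Delta^2=O(t^{-2}\ln^2t)$. The exceptional event therefore adds $o(1)$ to $\mathbb E[tY_t]$, and the final bound in (3) remains valid.

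In both cases, the $t$th summand of Lemma 2 has expectation at most $(1+o(1))\sqrt{a\ln t/(2t)}$. Summing proves the theorem. ■

## 3. Lower Bound

We use one counting fact repeatedly. Consider either the number of gaps longer than $g$ among $t$ uniform points, or the number of prescribed disjoint intervals of length $g$ that these points miss. The indicators being summed are pairwise nonpositively correlated, because $(1-2g)_+^t\le(1-g)^{2t}$. The same holds for the intervals that are hit. Each such count $Z$ therefore satisfies
$$\operatorname{Var}Z\le\mathbb EZ,\qquad\mathbb P(Z<\mathbb EZ/2)\le4/\mathbb EZ.\tag{4}$$

Define the *height* of a cell by $z_t(c)=t-2L_t(c)$. The losses $0,\frac12,1$ change the height by $\xi_t(c)=1,0,-1$, respectively, and
$$2R_T=\max_cz_T(c)-\sum_{t=1}^T\langle p_t,\xi_t\rangle.\tag{5}$$
We call the following moves *safe*. In one round, several may be applied to disjoint sets of cells, while all other cells stay still.

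- **Drop:** lower a cell by one.
- **Coin:** draw a fresh uniform sign, move some cells by that sign, and possibly move others by its negative.
- **Squeeze:** lower one cell by one, and raise a strictly lower cell by one.

Against a monotone learner, each safe move contributes at most zero to $\mathbb E\langle p_t,\xi_t\rangle$. An adversary using only safe moves therefore forces
$$\mathbb ER_T\ge\tfrac12\,\mathbb E\max_cz_T(c).\tag{6}$$

A *token* is a marker on a cell that passes to one child whenever the cell is cut. Tokens on distinct cells remain on distinct cells. Safe moves can permute the heights of tokens quickly, provided those heights are closely spaced.

**Lemma 4** *Let $h$ be a positive integer. Suppose $n\le T$ tokens on distinct cells have integer heights $y_1\le\dots\le y_n$, with $y_{i+1}-y_i\le h$. Safe moves can realize any prescribed permutation of these heights in $2nh^2\lceil4\log_2T\rceil$ rounds, except with probability $T^{-2}$. No token leaves $[y_1,y_n]$.*

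**Proof** First consider exchanging two tokens at heights $x<y\le x+h$. Keep their heights equal to $x+u$ and $y-u$, starting at $u=0$ and stopping at $u=y-x$. When $x+u<y-u$, use a squeeze to increase $u$. Otherwise use a coin move to change $u$ by a uniform sign.

The variable $u$ stays in $[0,y-x]$, and $u^2$ increases by at least one in conditional expectation at each step. From any state, the expected time to finish is thus at most $h^2$. By Markov's inequality, each block of $2h^2$ rounds finishes the exchange with probability at least $1/2$. After $\lceil4\log_2T\rceil$ blocks, the failure probability is at most $T^{-4}$. Tokens of equal height need no moves.

Odd–even transposition sort realizes any permutation of $n$ positions in $n$ layers of disjoint adjacent exchanges (Knuth, 1998, Section 5.3.4). Run the exchanges of each layer simultaneously, and take a union bound over at most $n^2$ exchanges. ■

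**Theorem 5** *Fix $d$ and any $\mu$ with atomless marginals. For each $T$ there is an adversary against which every monotone learner has*
$$\mathbb ER_T\ge(1-o(1))\sqrt{2a(\mu)T\ln T}.$$
*The adversary uses losses in $\{0,\frac12,1\}$ and does not observe the learner's plays. The learner may know $\mu$, $T$ and the adversary's strategy.*

**Proof** The adversary lets $K$ teams of cells perform independent random walks. It regularly replaces their members by cells with long sides, so that the teams multiply quickly. Once each team has grown $K$-fold, the highest team is divided into $K$ new teams.

*Step 1: parameters.* Write $a=a(\mu)$. Fix $\varepsilon\in(0,1/10)$ and an integer $K\ge2$. Implied constants may depend on $d,\varepsilon,K$, and $T$ is large. Put
$$\gamma=1+a\varepsilon(1-\varepsilon),\qquad k=\lceil\ln K/\ln\gamma\rceil,$$
$$N=\lceil T^{3\varepsilon}\rceil,\qquad h=\lceil T^{1/2-2\varepsilon}\rceil,\qquad D=\lceil\sqrt T\ln^3T\rceil,\qquad\tau=\lceil T^{1-\varepsilon/2}\rceil.$$
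Let $n_0=N$ and $n_{j+1}=\lceil\gamma n_j\rceil$. Then $KN\le n_k=O(N)$.

Nothing moves during the first $t_0=\lceil\varepsilon T\rceil$ rounds. Define
$$g_i=\frac{(1-4\varepsilon)\ln T}{t_i},\qquad s_i=\lceil\varepsilon/g_i\rceil,\qquad t_{i+1}=t_i+k(\tau+s_i).$$
Cycle $i$ occupies rounds $t_i+1,\dots,t_{i+1}$. We run all cycles that end by round $T$, and nothing moves afterwards. Since $s_i=\Theta(T/\ln T)$, there are $O(\ln T)$ cycles, and $\tau=o(s_i)$.

*Step 2: one cycle.* Cycle $i$ starts with $KN$ cells of equal height, divided into $K$ teams. It has phases $j=0,\dots,k-1$, each of $\tau+s_i$ rounds. At the start of phase $j$, each team consists of $n_j$ cells of equal height, each carrying a token. The phase has four parts.

(a) **Choose recruits.** Choose $Kn_j$ cells outside the teams, as follows. In each class of equivalent coordinates, the sides of a recruit are one common gap longer than $g_i$, and different recruits use different gaps. Mark an interval of length $g_i$ inside each of these gaps. Give each recruit a token. At a cut, this token passes to a child whose sides contain those of its marked intervals that have not yet been hit.

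(b) **Build a ladder.** Let $z$ be the height of the highest team, and let $r=\lfloor(z+D)/h\rfloor$. Remove $r$ tokens from that team and drop them to heights $z-h,z-2h,\dots,z-rh$. Drop all recruits to height $-D$. The token heights now lie in $[-D,z]$, with consecutive differences at most $h$.

(c) **Exchange.** Use Lemma 4 to exchange each remaining team token with a separate recruit, assigned at the start of the phase. The recruit takes its place in the team. Discard all other tokens, and wait until the phase has lasted $\tau$ rounds.

(d) **Walk.** For $s_i$ rounds, move each team by its own fresh sign. During these rounds, all children of a team's cells belong to that team. Finally, trim each team to $n_{j+1}$ cells.

After the last phase, $KN$ cells of the highest team start the next cycle.

The adversary *aborts*, making no further moves, if recruits cannot be found, an exchange fails, a team is too small, or a team's height reaches $\pm D$. All heights therefore stay in $[-D,D]$, and all moves are safe. In particular, $r\le2D/h=o(N)$. Parts (b) and (c) fit within $\tau$ rounds, since they need only
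$$2D+O(Nh^2\ln T)=O(T^{1-\varepsilon}\ln T).$$

*Step 3: aborting is unlikely.* At any time $t$ in cycle $i$, we have $t=t_i(1+O(1/\ln T))$. The expected number of gaps longer than $g_i$ on an axis is thus
$$(t+1)(1-g_i)^t=\Theta(T^{4\varepsilon}).$$
By (4), except with probability $O(T^{-4\varepsilon})$, every class has at least $2Kn_j$ such gaps when phase $j$ begins. Matching them across classes from left to right gives $2Kn_j$ candidate cells. At most $Kn_j$ of these belong to teams, so recruits exist.

Call a marked interval *productive* if it is missed during the first $\tau$ rounds of the phase and hit during the walk. Conditionally on the start of the phase, this has probability
$$(1-g_i)^\tau-(1-g_i)^{\tau+s_i}\longrightarrow1-e^{-\varepsilon}>\varepsilon-\varepsilon^2/2.$$
For a given team and class, the number of productive intervals is a difference of two counts covered by (4), so its variance is $O(N)$. Except with probability $O(1/N)$, the productive fraction is therefore at least $\varepsilon-\varepsilon^2/2$ for every team and class.

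A recruit whose intervals are productive in the classes $b\in S$ contributes at least
$$\prod_{b\in S}2^{m_b}\ge1+\sum_{b\in S}(2^{m_b}-1)$$
cells to its team. Before trimming, each team consequently has at least
$$(n_j-r)\big(1+a(\varepsilon-\varepsilon^2/2)\big)\ge n_{j+1}$$
cells. By Lemma 4, part (c) fails with probability at most $T^{-2}$.

For the analysis, draw all the teams' signs in advance, including those left unused after an abort. Let $G$ be the event that every partial sum of one team's signs within one cycle has absolute value at most $\sqrt T\ln T$. Hoeffding's inequality gives $\mathbb P(G^c)=O(T^{-2})$. On $G$, all team heights are $O(\sqrt T\ln^2T)$ in absolute value, so none reaches $\pm D$. A union bound over the phases gives
$$\mathbb P(\text{abort})=O(T^{-3\varepsilon}\ln T).$$

*Step 4: the final height.* Let $S_{i,v}$ be the sum of the $ks_i$ signs of team $v$ in cycle $i$, and let $\Sigma=\sum_i\max_vS_{i,v}$. Without an abort, the last winning team ends at height $\Sigma$. On $G$ we have $|\Sigma|\le D$. Hence
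$$\mathbb E\max_cz_T(c)\ge\mathbb E\Sigma-2D\,\mathbb P(\text{abort})-2T\,\mathbb P(G^c)=\mathbb E\Sigma-o(\sqrt T).$$

Let $e_K$ be the expected maximum of $K$ independent standard Gaussians. The central limit theorem and uniform integrability give $\mathbb E\max_vS_{i,v}=(e_K+o(1))\sqrt{ks_i}$. Since $t_{i+1}-t_i\sim ks_i$,
$$\sum_i\sqrt{ks_i}\sim\int_{\varepsilon T}^T\sqrt{\frac{(1-4\varepsilon)\ln T}{k\varepsilon t}}\,dt=2(1-\sqrt\varepsilon)\sqrt{\frac{(1-4\varepsilon)T\ln T}{k\varepsilon}}.$$
By (6), uniformly over monotone learners,
$$\frac{\mathbb ER_T}{\sqrt{T\ln T}}\ge(1-\sqrt\varepsilon)\sqrt{1-4\varepsilon}\,\frac{e_K}{\sqrt{k\varepsilon}}-o(1).$$
As $K\to\infty$ we have $e_K\sim\sqrt{2\ln K}$, so $e_K/\sqrt k\to\sqrt{2\ln\gamma}$. Finally, $(\ln\gamma)/\varepsilon\to a$ as $\varepsilon\to0$. The constant on the right can therefore be made arbitrarily close to $\sqrt{2a}$. ■

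Let $V_T(d)$ be the infimum, over monotone learners, of the supremum of $\mathbb ER_T$ over distributions and adversaries. Define $V_T(\mu)$ in the same way with $\mu$ fixed. Theorems 3 and 5 give the following, using the diagonal distribution for the first statement.

**Corollary 6** *For every fixed $d$ and every regular $\mu$, as $T\to\infty$,*
$$V_T(d)\sim\sqrt{2(2^d-1)T\ln T},\qquad V_T(\mu)\sim\sqrt{2a(\mu)T\ln T}.$$
*Hedge-G attains the first value without knowing the distribution or the horizon.*

## 4. Growing Dimension and Constant Learning Rates

The next result allows $d$ to grow with $T$. It is proved in Appendix A.1.

**Theorem 7** *For all $d,T\ge1$, with $Q=\min\{2^d,T\}$ and universal implied constants,*
$$V_T(d)=\Theta\Big(\sqrt{QT\ln(eT/Q)}\Big).$$

Appendix A.2 shows that the learning rate in Theorem 3 cannot be held constant.

**Theorem 8** *There are universal constants $c,C>0$ such that the following holds for every $d$, all $T\ge T_0(d)$ and every constant learning rate $\eta>0$. The worst-case expected regret of Hedge-G lies between*
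$$c\min\Big\{T^{3/5},\ \eta T+\frac{2^d\ln^2T}\eta\Big\}\qquad\text{and}\qquad C\Big(\eta T+\frac{2^d\ln^2T}\eta\Big).$$

The best constant rate therefore gives order $\sqrt{2^dT}\ln T$. A rate of order $\sqrt{2^d\ln T/T}$, as in Anonymous (2024), gives order $\sqrt{2^dT}\ln^{3/2}T$, which exceeds the bound stated there.

The discrepancy comes from conditioning. In one dimension, the next point is equally likely to fall in each gap given the *order* of the earlier points, but not given their *positions*. The adversary in Theorem 8 uses those positions. The theorem makes no claim about losses chosen independently of them.

**Next Steps:**

1. Determine $V_T(\mu)$ when $\mu$ is not regular. Theorems 3 and 5 apply but need not match.
2. Decide whether monotonicity is costly for the structured threshold losses of offloading applications. Our lower bounds use general losses.

## Appendix A. Remaining Proofs

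### A.1. Theorem 7

Put $\lambda=\ln(eT/Q)\ge1$.

**Upper bound.** If $2^d>T$, use $R_T\le T$. Otherwise let $\Gamma=2^d\lambda$ and $\eta_t=\sqrt{\Gamma/t}$.

Fix $t$. Let $\Delta_j$ be the length of the gap that $X_{t,j}$ splits, and let $\bar\Delta=d^{-1}\sum_j\Delta_j$. Define
$$U=\frac1d\sum_j\sum_cq_t(c)\frac{\mathbf 1\{X_{t,j}\in c_j\}}{|c_j|},\qquad\text{so that}\quad\mathbb EU=1.$$
For $0\le J\le d$ we have $2^J-1\le2^{d+1}J^2/d^2$. For $J\ge3$ this holds because $2^J/J^2$ is increasing. For $J\le2$ it follows from $2^J-1\le J^2$ and $d^2\le2^{d+1}$. By Cauchy–Schwarz,
$$J_t(c)^2\le d\bar\Delta\sum_j\frac{\mathbf 1\{X_{t,j}\in c_j\}}{|c_j|}.$$
Hence $Y_t\le2^{d+1}\bar\Delta U$. For any $y>0$, it follows that $1+Y_t\le(1+2^{d+1}yU)\max\{1,\bar\Delta/y\}$, and so
$$\ln(1+Y_t)\le2^{d+1}yU+(\bar\Delta-y)_+/y.$$

If $\Delta_j>u$, one of the two new gaps is longer than $u/2$. Thus $\mathbb P(\Delta_j>u)\le2e^{-tu/2}$, and convexity gives $\mathbb E(\bar\Delta-y)_+\le(4/t)e^{-ty/2}$. Taking $y=2\lambda/t$ yields
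$$\mathbb E\ln(1+Y_t)\le4\Gamma/t+2e^{-\lambda}\le5\Gamma/t.$$
Also, $H(q_t)\le d\ln T\le(d+d^2)\lambda\le\frac32\Gamma$. Lemma 2 now gives $\mathbb ER_T\le14\sqrt{\Gamma T}$.

**Lower bound.** Let $\kappa=Q/e$. If $\kappa<400$, then $d\le10$ or $T$ is bounded. Theorem 5 covers $d\le10$ and large $T$. For bounded $T$, a single coin move on one cell forces $\mathbb ER_T\ge1/4$.

Assume now that $\kappa\ge400$, and use the diagonal distribution. Divide $[0,1]$ into $M=\lceil3T/\lambda\rceil$ equal bins, and put $s=\lceil32M/\kappa\rceil$. Since $T=\kappa e^\lambda$, we have $\kappa\le M\le4T/\lambda$, and therefore
$$s\le\frac{132T}{\kappa\lambda}\le\frac T3.$$

Call a diagonal cell *protected* if its gap contains a whole bin or is one of the two end gaps. The parent of a protected cell is protected. Protected cells never move, so $\max_cz_T(c)\ge0$.

Run $\lfloor T/(3s)\rfloor$ cycles, each with three stages of $s$ rounds. Every unprotected cell drops in every round, except as specified below.

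1. In stage 1, all descendants of the cells protected at the start of the cycle stay at height zero. Let $B$ be the set of those that are unprotected when the stage ends.
2. In stage 2, the descendants of $B$ move by a common fresh sign in each round. Let $S$ be the sum of these signs.
3. In stage 3, there are no exceptions.

Let $I$ be the number of empty bins at the start of a cycle. Call the cycle *good* if $|B|\ge I+2$. We claim that this has probability at least $1/2$.

The expected number of bins still empty at time $T$ is at least
$$Me^{-2T/M}\ge\kappa\,\frac{e^{\lambda/3}}{\lambda/3}\ge2\kappa.$$
By (4), $\mathbb P(I<\kappa)\le1/4$. Each empty bin is hit during stage 1 with probability at least $1-e^{-32/\kappa}\ge16/\kappa$. Given $I\ge\kappa$, (4) shows that at least $8I/\kappa$ empty bins are hit, except with probability $1/4$.

A diagonal cell receiving $r$ points has $(r+1)^d\ge r2^{d-1}$ descendants. Since $\kappa\le2^d$, the initially protected cells then have at least $4I$ descendants. At most $I+2$ of these are protected, so $|B|\ge3I-2\ge I+2$. This proves the claim.

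During the first $S_+$ rounds of stage 3 of a good cycle, the descendants of $B$ are strictly higher than the protected cells and at least as numerous. A monotone learner must then put mass at least $1/2$ on unprotected cells, all of which drop. The sum $S$ is independent of goodness, and $\mathbb ES_+\ge\sqrt{s/8}$ by Khintchine's inequality. All moves are safe, so (5) gives
$$\mathbb ER_T\ge\frac T{6s}\cdot\frac18\sqrt{\frac s8}=\Omega\big(\sqrt{\kappa\lambda T}\big).\qquad■$$

**Remark.** Two extra coordinates let this last adversary work from ranks alone. Obtain one from the first coordinate by reflecting each pair of bins $\{2i-1,2i\}$ about its midpoint. Obtain the other in the same way from the pairs $\{2i,2i+1\}$. Reflect any leftover bin by itself. Two consecutive points have their order reversed in at least one new coordinate exactly when the gap between them contains no whole bin. The ranks thus identify the protected cells.

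Let the losses ignore the new coordinates. Summing a monotone learner's weights over those coordinates gives a monotone learner in the original dimension. Hence, when $\min\{2^{d-2},T\}\ge1100$, the lower bound of Theorem 7 holds even for losses determined by coordinatewise ranks and independent coins.

### A.2. Theorem 8

The upper bound follows from Lemma 2 and (3). For the lower bound, use the diagonal distribution and the best of three adversaries.

**Steering toward long gaps.** Suppose $\eta\ge T^{-3/5}$. Apply Jensen's inequality to the last term of (1), and use $\Phi_T\le-\min_cL_T(c)+d\ln(T+1)/\eta$. This gives
$$R_T\ge\frac1\eta\Big(\sum_t\ln(1+Y_t)-d\ln(T+1)\Big).\tag{7}$$

Let $n=\lceil T^{2/3}\rceil$. Make no moves in the first $\lceil T^{3/4}\rceil$ rounds, and divide the remaining rounds into periods of length $2n$. When a period starts, at time $t$, select the $2^d$ diagonal cells with the longest gaps. In each round of the period, move their descendants one unit toward height $0$ and all other cells one unit toward height $-n$.

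Heights stay in $[-n,0]$, so every cell reaches its target within $n$ rounds. With weights written as $e^{\eta z/2}$, the unselected cells then have total weight at most $(T+1)^de^{-\eta n/2}\le1$. Suppose that the first point of the period to hit a selected gap arrives in its second half. In that round,
$$Y\ge\frac{2^d-1}{2^d+1}\ge\frac13.$$

By (4) and a union bound, with probability $1-o(1)$ all selected gaps have length between $\ln t/(2t)$ and $2\ln t/t$. Their total length $\sigma$ then satisfies $\sigma n=o(1)$, and the preceding event has conditional probability $(1-o(1))\sigma n$. Summing over periods gives
$$\mathbb E\sum_t\ln(1+Y_t)=\Omega(2^d\ln^2T).$$
By (7), $\mathbb ER_T=\Omega(2^d\ln^2T/\eta)$.

**Looping.** Assign zero losses through round $\lceil T/2\rceil$. Then divide the cells into left and right at a median of the observed first coordinates. The fraction $w_t$ of left cells stays in $[1/5,4/5]$ and changes by at most $2/T$ per round. If the left cells trail by cumulative loss $u$, Hedge-G gives them mass
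$$\frac{w_te^{-\eta u}}{w_te^{-\eta u}+1-w_t}.\tag{8}$$
Alternately give loss one to the left cells and to the right cells, with loss zero on the other side. By (8), each pair of rounds adds at least $\frac4{25}(1-e^{-\eta})-2/T$ to the regret. For $\eta\ge T^{-3/5}$, the total is $\Omega(\min\{\eta,1\}T)$.

**Straight line.** If $\eta<T^{-3/5}$, use the same division and give loss one only to the left cells, for $\lfloor T^{3/5}\rfloor$ rounds. By (8), each of these rounds adds at least $1/(5e)$ to the regret.

The first two adversaries give the stated bound for $\eta\ge T^{-3/5}$, and the third gives it for smaller $\eta$. ■
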